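# Exact Dirac Spectrum of Disordered Chiral Wires at Nonzero Chemical Potential and the Toda Lattice Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve a zero-temperature version of the chiral random matrix model of quenched QCD at chemical potential $\mu$. The model is the Dirac operator on a long circle with an $N\times N$ Gaussian white-noise mass matrix. For real, complex and quaternion disorder, every $N$, and every spectral parameter $z$ off the coordinate axes, we prove that the partial sums of the positive Lyapunov exponents are logarithmic derivatives of finite-dimensional bosonic integrals. This determines the limiting distribution of the complex eigenvalues for each $\mu\ge0$. For complex disorder (class AIII) the integrals are determinants of Bessel functions and obey the two-dimensional Toda lattice equation. The plane is then divided into regions labelled by an integer $k$, and the density in each region factorizes into a Lyapunov gap and partition functions with $k+1$ and $k-1$ flavors. For class AIII with zero mean mass and even $N$, we also take $N\to\infty$ at fixed $Nz$ and $\mu$, the analogue of the $\delta$ regime, and obtain the density off the imaginary axis. No continuation in the number of flavors is used.

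## I. INTRODUCTION

The eigenvalues of a non-Hermitian random operator $D$ can be viewed as charges in the complex plane. Their density is the Laplacian of their potential,

$$\rho(z)=\frac1{2\pi}\Delta\,\big\langle\log|\det(D-z)|\big\rangle .\tag{1}$$

The replica method obtains this average from partition functions $Z_n$ with $n$ flavors, at the price of a continuation to $n=0$. Splittorff and Verbaarschot [1], building on Kanzieper's use of integrability [2], carried out the continuation in the Toda lattice equation. For Stephanov's model [3] of the quenched Dirac operator at chemical potential $\mu$ they found

$$\rho(z)\propto |z|^2\,Z_1(z,z^*)\,Z_{-1}(z,z^*).\tag{2}$$

Osborn [4] derived the same density from a two-matrix model, whose symplectic and orthogonal versions were solved in [5].

These results belong to the ergodic domain, where the Goldstone fields are constant. One leaves that domain by lowering the temperature at fixed $\mu$ and fixed spatial volume. The system becomes a long disordered wire, and fluctuations along Euclidean time can no longer be dropped. In chiral perturbation theory this is the $\delta$ regime [6].

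Our aim is to show that the problem remains exactly solvable at zero temperature. We restore the time derivative in Stephanov's model, let the random matrix be white noise in time, and evaluate (1) per unit length in all three chiral classes. In the unitary class the Lyapunov exponents $\gamma_1\ge\gamma_2\ge\dots$ of the wire are logarithmic derivatives of a solution $\tau_k$ of the Toda lattice equation. For $\mathrm{Re}\,z>0$ and $0<k<N$, the counterpart of (2) is

$$\rho(z)=\frac{2(\gamma_k-\gamma_{k+1})}{\pi|z|^2}\,\frac{|\tau_{k+1}\tau_{k-1}|}{\tau_k^2}\qquad\text{where}\quad\gamma_{k+1}(z)<\mu<\gamma_k(z).\tag{3}$$

The replica limit is thus replaced by an integer number of flavors, which is selected by the chemical potential.

The link between complex spectra and Lyapunov exponents is familiar from the Hatano–Nelson model [7], whose thick-wire version was studied with a $\sigma$ model in [8]. The difficulty is that one needs every exponent at every complex $z$. For the chiral wire the exponent is known for one channel [9]. For several channels the individual exponents are known at $z=0$ [10], and their sum, which gives the density of states at $\mu=0$, is known at all energies [11,12].

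Closest to our work is recent progress on the Schrödinger operator with matrix white noise. Its density of states was obtained in [13], and Grabsch [14] found its full Lyapunov spectrum in the unitary class by going beyond the usual Riccati process. We use none of those results. Our proof enlarges the state space by the time integrals of two Gram matrices. Such integrals occur in matrix Dufresne identities [15], and the relation they satisfy is of the type met in Darboux transformations [16]. An explicit invariant measure for a product of complex $2\times2$ matrices was given in [17].

Section II treats the three classes together. Section III derives the Toda lattice equation, formula (3) and the limit of many channels for the unitary class. Section IV contains concluding remarks. Conventions and three technical arguments are collected in the appendices.

## II. BOSONIC PARTITION FUNCTIONS FOR THE THREE CHIRAL CLASSES

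In this section we express the Lyapunov exponents through bosonic integrals and deduce the distribution of the eigenvalues.

### A. The Dirac Operator and Its Transfer Matrix

Let $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$. Let $B_t$ be Brownian motion on the Hermitian $N\times N$ matrices over $\mathbb F$. We fix the unit of length by $\langle(\mathrm{Tr}\,XB_t)^2\rangle=t\,\mathrm{Tr}X^2$ for Hermitian $X$. The mass matrix is $M(t)=\nu+dB_t/dt$, with an arbitrary real mean $\nu$, and

$$D=\begin{pmatrix}0&\partial_t+M(t)+\mu\\ \partial_t-M(t)+\mu&0\end{pmatrix},\qquad\mu\ge0 .\tag{4}$$

The operator acts on antiperiodic functions on $[0,L]$. It has the block form of the model in [1,3], with $iW=\partial_t+M$.

At $\mu=0$ the equation $D\psi=z\psi$ is solved by the transfer matrix, defined by the Stratonovich equation

$$dT_t=\big[\sigma_3\otimes(\circ\, dB_t+\nu\,dt)+z\sigma_1\,dt\big]T_t,\qquad T_0=1 .\tag{5}$$

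We regard $T_t(z)$ as a complex matrix of size $2N'$, where $N'=N$ for $\beta=1,2$ and $N'=2N$ for $\beta=4$. It is entire in $z$, because $T_t(0)^{-1}T_t(z)$ solves an ordinary linear differential equation. Its determinant is $1$, and $\langle\|T_1(z)\|^2\rangle$ is locally bounded by Gronwall's inequality. The eigenvalues of (4), with multiplicities, are the zeros of

$$f_L(z)=\det\big(T_L(z)+e^{\mu L}\big).\tag{6}$$

Let $\gamma_1(z)\ge\dots\ge\gamma_{2N'}(z)$ be the Lyapunov exponents of $T_t(z)$, and put $\Gamma_k=\gamma_1+\dots+\gamma_k$. Conjugation by $\sigma_3$ shows that they are even in $z$. Each $\Gamma_k$ is subharmonic, being the decreasing limit of $t^{-1}\langle\log\|\Lambda^kT_t\|\rangle$ along $t=2^j$. In particular, its values off the coordinate axes determine it everywhere.

Write $z=x+iy$ with $x>0$. Solutions satisfy $d(\psi^\dagger\sigma_1\psi)=2x|\psi|^2dt$. Hence a solution with $\psi^\dagger\sigma_1\psi>0$ grows at least like $e^{xt}$. Apply this forward in time to the eigenspace $\sigma_1=1$, and the same estimate backward in time to the eigenspace $\sigma_1=-1$. It follows that $N'$ singular values of $T_t$ are at least $e^{xt}$ and the others are at most $e^{-xt}$. Thus

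$$\gamma_{N'}\ge x,\qquad\gamma_{N'+1}\le-x .\tag{7}$$

### B. The Partition Function $Z_{-k}$

Fix $1\le k\le N'$. For $\beta=2,4$ put $n=k$ and $J=i1_k$. For $\beta=1$ put $n=2k$ and $J=\left(\begin{smallmatrix}0&1_k\\-1_k&0\end{smallmatrix}\right)$. Set $\zeta=x+yJ$. Every $n\times n$ matrix over $\mathbb F$ splits as $X=X^c+X^a$, where $X^c=\frac12(X+J^\dagger XJ)$ commutes with $J$ and $X^a$ anticommutes with it.

The integration variables are two bosonic fields $\Psi_1,\Psi_2\in\mathbb F^{N\times n}$ and two positive definite $n\times n$ matrices $P,R$. The action is

$$\Phi=\mathrm{Tr}(g_1+g_2),\qquad g_1=\Psi_1P^{-1}\Psi_1^\dagger,\qquad g_2=\Psi_2R^{-1}\Psi_2^\dagger .\tag{8}$$

Let $\mathcal M$ be the set on which

$$C\equiv\Psi_1^\dagger\Psi_2=P\zeta+\zeta^\dagger R ,\tag{9}$$

with the measure $d\omega=\delta(C-P\zeta-\zeta^\dagger R)\,d\Psi_1d\Psi_2\,dP\,dR$. With $\kappa=1+\beta(N-1)/2$, define

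$$p=(\det P)^{\nu-\kappa}(\det R)^{-\nu-\kappa}e^{-\Phi/2},\qquad Z_{-k}(z,z^*)=\int_{\mathcal M}\delta(P^c-1)\,p\,d\omega .\tag{10}$$

**Theorem 1.** *Let $\beta=1,2,4$, $N\ge1$, $\nu\in\mathbb R$ and $1\le k\le N'$. For $x>0$ and $y\ne0$ the integral (10) is finite and positive, and*

$$\Gamma_k(z)=\frac k{2n}\Big[\beta n(N-n)-r\partial_r\log Z_{-k}\Big],\qquad r=|z| .\tag{11}$$

The simplest example is $N=k=1$, $\beta=2$. Equation (26) below gives $Z_{-1}\propto|K_\nu(z)|^2$, and (11) returns the known exponent $-\mathrm{Re}[zK_\nu'(z)/K_\nu(z)]$ of [9]. The next three subsections prove the theorem.

### C. The Integration Manifold and Its Symmetry

Let $Y$ be the matrix obtained by placing $\Psi_1$ above $\Psi_2$. With right multiplication by $J$ as complex structure, $Y$ is a set of $k$ vectors in $\mathbb C^{2N'}$. For $\beta=1$ this identifies $(Y',Y'')$ with $Y'+iY''$. The constraint (9) splits into

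$$C^c=x(P^c+R^c)+yJ(P^c-R^c),\qquad C^a=(P^a+R^a)\zeta .\tag{12}$$

The first equation determines $P^c$ and $R^c$ from $Y$. It also gives $(Y^\dagger\sigma_1Y)^c=2x(P^c+R^c)>0$. The $k$ vectors are therefore independent, and the form $\sigma_1$ is positive on their span.

The second equation is empty for $\beta=2$. For $\beta=1,4$ it requires $(C-C^\dagger)^a=0$, and then it determines $P^a+R^a$. The matrix $(C-C^\dagger)^a$ records the products of the $k$ vectors under a nondegenerate complex bilinear form $b$, which is antisymmetric for $\beta=1$ and symmetric for $\beta=4$. Thus the span must be isotropic.

The transfer matrix preserves $b$. Indeed, along solutions $d(C-C^\dagger)=(S\zeta-\zeta^\dagger S)dt$ with $S=Y^\dagger\sigma_3Y$, and this has no anticommuting part. The matrix of $b$ is unitary, so $T_t^\dagger$ preserves $b$ as well.

Consequently $\mathcal M$ is an open subset of the product of the manifold of $k$-frames (isotropic ones if $\beta\neq2$) and the vector space of values of $P^a-R^a$. The isotropy equations are regular at independent vectors, so $\omega$ is a smooth positive measure. The set $\mathcal M$ is not empty: choose $\Psi_1=\Psi_2=\Psi$ to consist of $k$ independent complex vectors, and put $P=R=\int_{-\infty}^0e^{t\zeta^\dagger}\Psi^\dagger\Psi e^{t\zeta}dt$.

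The invertible matrices $u$ commuting with $J$ form the group $G=Gl(k,\mathbb C)$. It acts freely and properly on $\mathcal M$ by

$$\Psi_i\to\Psi_iu,\qquad P\to u^\dagger Pu,\qquad R\to u^\dagger Ru .$$

The matrices $g_1,g_2$ are invariant. The factors $d\Psi_1d\Psi_2$, $dP\,dR$ and the $\delta$ function in $\omega$ are multiplied by $\det(u^\dagger u)$ to the powers $\beta N$, $2+\beta(n-1)$ and $-\beta n$. These add up to $2\kappa$, so $p\,d\omega$ is invariant.

It therefore induces a measure on $\mathcal M/G$. The factor $\delta(P^c-1)$ in (10) fixes the gauge, since its integral over $G$ is a constant. Thus $Z_{-k}$ is proportional to the total mass of the induced measure. Appendix B shows that this mass is finite, also when $e^{-\Phi/2}$ is replaced by $e^{-s\Phi/2}$ with any $s>0$. We denote the normalized measure on $\mathcal M/G$ by $\Pi$.

### D. The Stationary Measure

Consider the process

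$$\begin{aligned}
d\Psi_1&=(\circ\, dB+\nu\,dt)\Psi_1+\Psi_2\zeta\,dt,& dP&=\Psi_1^\dagger\Psi_1\,dt,\\
d\Psi_2&=-(\circ\, dB+\nu\,dt)\Psi_2+\Psi_1\zeta\,dt,&\qquad dR&=\Psi_2^\dagger\Psi_2\,dt .
\end{aligned}\tag{13}$$

In complex notation the equations on the left say that $Y(t)=T_t(z)Y(0)$. The process exists for all time, keeps $P$ and $R$ positive, and commutes with $G$.

Its generator is $\mathcal L=\frac12\sum_aX_a^2+V$. Here $V$ is the drift, and $X_a$ is the vector field $(E_a\Psi_1,-E_a\Psi_2)$, where $E_a$ runs over an orthonormal basis of Hermitian matrices. Each of these fields is divergence free and conserves $C-P\zeta-\zeta^\dagger R$. They are therefore tangent to $\mathcal M$ and preserve $\omega$. The adjoint of $\mathcal L$ with respect to $\omega$ is thus $\frac12\sum_aX_a^2-V$.

Using $\sum_aE_a^2=\kappa$, we find

$$X_a\Phi=2\,\mathrm{Tr}\,E_a(g_1-g_2),\qquad\sum_a(X_a\Phi)^2=4\,\mathrm{Tr}(g_1-g_2)^2,\qquad\sum_aX_a^2\Phi=4\kappa\Phi .\tag{14}$$

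The drift gives $V\log\det P=\mathrm{Tr}\,g_1$, $V\log\det R=\mathrm{Tr}\,g_2$, and

$$V\Phi=2\nu\,\mathrm{Tr}(g_1-g_2)-\mathrm{Tr}\,g_1^2-\mathrm{Tr}\,g_2^2+2\,\mathrm{Tr}\big[(\zeta P^{-1}+R^{-1}\zeta^\dagger)C\big].$$

At this point the constraint enters. By (9), $\zeta P^{-1}+R^{-1}\zeta^\dagger=R^{-1}C^\dagger P^{-1}$. The last trace is therefore $\mathrm{Tr}\,g_1g_2$, and it completes a square:

$$V\Phi=2\nu\,\mathrm{Tr}(g_1-g_2)-\mathrm{Tr}(g_1-g_2)^2 .\tag{15}$$

Equations (14) and (15) give

$$\frac12\sum_aX_a^2\,p=\Big[\frac12\mathrm{Tr}(g_1-g_2)^2-\kappa\Phi\Big]p=Vp .\tag{16}$$

Hence $\int\mathcal Lf\,p\,d\omega=0$ for every smooth compactly supported $f$ on $\mathcal M$. Every smooth compactly supported function on $\mathcal M/G$ is the integral over $G$ of such an $f$, so the same identity holds for $\Pi$. For a non-exploding diffusion with smooth coefficients, a probability measure with this property is invariant, by Echeverría's theorem [18]. Thus $\Pi$ is stationary for (13).

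### E. Calculation of the Lyapunov Exponents

Start (13) from a lift of $\Pi$ that is independent of $B$. Let $v(t)$ be the norm of the wedge product of the $k$ complex vectors $Y(t)$. We first show that almost surely, along the integers,

$$t^{-1}\log v(t)\to\Gamma_k .\tag{17}$$

Suppose $k=N'$. Every nonzero vector in the span of $Y(0)$ has exponent at least $x$. By (7), the span is complementary to the Oseledets space of the negative exponents. This gives (17).

Suppose $k<N'$. By Section II C, the span of $Y(0)$ has an absolutely continuous law on the connected complex manifold of all $k$-planes ($\beta=2$) or of isotropic $k$-planes ($\beta=1,4$). For fixed noise, the elements of $\Lambda^k\mathbb C^{2N'}$ with exponent below $\Gamma_k$ form a linear subspace.

This subspace cannot contain the whole manifold, because $\|\Lambda^kT_t\|$ is attained on the manifold. To see this for $\beta=1,4$, note that $T_t^\dagger T_t$ preserves $b$ and that its $k$ largest eigenvalues exceed $1$. The corresponding eigenvectors therefore span an isotropic plane. The subspace thus meets the manifold in a null set, and (17) follows.

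Now $v^{2n/k}/\det P$ is a positive function on $\mathcal M/G$, so its law does not depend on $t$. Therefore

$$\frac1t\int_0^t\mathrm{Tr}\,g_1\,dt'=\frac1t\log\frac{\det P(t)}{\det P(0)}\longrightarrow\frac{2n}k\,\Gamma_k$$

in probability. By the ergodic theorem the left side also converges in $L^1$. The same argument applies to $g_2$ and $R$, and we obtain

$$\int\Phi\,d\Pi=\frac{4n}k\,\Gamma_k .\tag{18}$$

Finally, replace $e^{-\Phi/2}$ by $e^{-s\Phi/2}$ in (10), and rescale $\Psi_i\to s^{-1/2}\Psi_i$. The integral becomes

$$s^{-\beta n(N-n)}\,Z_{-k}(sz,sz^*).\tag{19}$$

Its logarithmic derivative at $s=1$ is $-\frac12\int\Phi\,d\Pi$. Together with (18), this proves Theorem 1.

Since (19) is a Laplace transform in $s$, we also learn that $\gamma_1,\dots,\gamma_{N'}$ are real analytic along every ray off the axes.

### F. The Distribution of the Eigenvalues

**Theorem 2.** *Let $\beta=1,2,4$, $N\ge1$, $\nu\in\mathbb R$ and $\mu\ge0$. As $L\to\infty$ through the integers, the eigenvalue counting measure of (4), divided by $L$, converges almost surely in the vague topology on $\mathbb C$ to*

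$$\rho_\mu=\frac1{2\pi}\Delta U,\qquad U(z)=\sum_{j=1}^{N'}\big(\gamma_j(z)-\mu\big)_+=\max_{0\le k\le N'}\big(\Gamma_k(z)-k\mu\big).\tag{20}$$

*Here $U$ is given almost everywhere by (11) and $U(-z)=U(z)$.*

We use a theorem of Aoun and Sert [19, Theorem 1.1 and Remark 1.3]. It concerns products of $L$ independent, identically distributed invertible matrices for which $\log\max(\|T\|,\|T^{-1}\|)$ has a finite second moment. It states that the eigenvalues $\lambda_j$ of the product, ordered by modulus, satisfy $L^{-1}\log|\lambda_j|\to\gamma_j$ almost surely.

Let $z$ lie off the axes and suppose that no $\gamma_j(z)$ equals $\mu$. Then (6) and (7) give, almost surely,

$$L^{-1}\log|f_L(z)|\to\sum_{j=1}^{2N'}\max(\gamma_j,\mu)=U(z)+2N'\mu .$$

Along each ray the positive exponents are analytic, and by (7) they are unbounded. The excluded points therefore form a null set. By Fubini's theorem, almost surely the convergence holds for almost every $z$.

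The subharmonic functions $L^{-1}\log|f_L|$ are almost surely bounded above on each disc, uniformly in $L$. This follows from submultiplicativity and the law of large numbers, since the submean inequality makes the supremum of $\|T_1(z)\|^2$ over a disc integrable. A sequence of subharmonic functions that is locally bounded above, and does not tend locally uniformly to $-\infty$, has a subsequence converging in $L^1_{\rm loc}$ [20]. Applying this to every subsequence gives convergence in $L^1_{\rm loc}$. Taking the Laplacian proves Theorem 2.

## III. TODA LATTICE EQUATION FOR THE UNITARY CLASS

From now on $\beta=2$. We write $\delta_z=z\partial_z$ and define

$$\tau_1=|z|^{-2(N-1)}\sum_{m=0}^{N-1}\binom{N-1}m z^mK_{m-\nu}(z)\;z^{*\,N-1-m}K_{N-1-m+\nu}(z^*),\tag{21}$$

$$\tau_k=\det\big[\delta_z^i\delta_{z^*}^j\tau_1\big]_{i,j=0,\dots,k-1},\qquad\tau_0=1 .\tag{22}$$

**Theorem 3.** *Let $\beta=2$, $N\ge1$, $\nu\in\mathbb R$ and $\mathrm{Re}\,z>0$. The functions $\tau_1,\dots,\tau_N$ are real and have no zeros, and $\tau_{N+1}=0$. For $1\le k\le N$,*

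$$\Gamma_k=-\tfrac12\,r\partial_r\log|\tau_k| ,\tag{23}$$

$$\delta_z\delta_{z^*}\log|\tau_k|=\frac{\tau_{k+1}\tau_{k-1}}{\tau_k^2}.\tag{24}$$

*In this half-plane, $\rho_\mu$ vanishes where $\mu<\gamma_N$ or $\mu>\gamma_1$. Where $\gamma_{k+1}<\mu<\gamma_k$ with $0<k<N$, it has the density (3). Each regular arc of a curve $\gamma_k=\mu$ adds a line density $|\nabla\gamma_k|/2\pi$.*

### A. The Bosonic Partition Function as a $\tau$-Function

The gauge condition is now $P=1$, and $\kappa=N$. Put $A=\Psi_1^\dagger\Psi_1$, so that $d\Psi_1\propto(\det A)^{N-k}dA$. At fixed $\Psi_1$, the $\Psi_2$ integral in (10) evaluates the Gaussian density of $\Psi_1^\dagger\Psi_2$ at the point $z+z^*R$. It is proportional to

$$(\det R)^{N-k}(\det A)^{-k}\exp\Big[-\tfrac12\mathrm{Tr}\,A^{-1}(z+z^*R)R^{-1}(z^*+zR)\Big].$$

With $z_1=z$ and $z_2=z^*$, we obtain

$$Z_{-k}\propto\int d^\times\!A\,d^\times\!R\;\frac{(\det A)^{N-k}}{(\det R)^{\nu}}\exp\Big(-\tfrac12\mathrm{Tr}\Big[A+A^{-1}\big(z_1^2+z_2^2+z_1z_2(R+R^{-1})\big)\Big]\Big).\tag{25}$$

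We also use this formula for real $z>0$.

For the moment let $z_1,z_2$ be independent positive numbers. Put

$$S=\frac{z_2}{z_1}R^{-1},\qquad z_1Q_1=A^{1/2}(1+S)^{-1}A^{1/2},\qquad z_2Q_2=A-z_1Q_1 .$$

The coefficient of $A^{-1}$ in (25) is $z_1^2(1+S)+z_2^2(1+S^{-1})$. The Jacobian of the matrix beta–gamma decomposition gives $d^\times\!A\,d^\times\!S=d^\times\!Q_1\,d^\times\!Q_2$, and $\det R=\det Q_1/\det Q_2$. Hence

$$Z_{-k}\propto\int d^\times\!Q_1\,d^\times\!Q_2\,\Big(\frac{\det Q_2}{\det Q_1}\Big)^{\nu}\det(z_1Q_1+z_2Q_2)^{N-k}\prod_{a=1,2}e^{-\frac{z_a}2\mathrm{Tr}(Q_a+Q_a^{-1})} .\tag{26}$$

This integral is holomorphic for $\mathrm{Re}\,z_1,\mathrm{Re}\,z_2>0$. The integral (25) is holomorphic where $\mathrm{Re}\,z_1z_2>0$ and $\mathrm{Re}(z_1+z_2)^2>0$, since there its integrand is dominated by the one at $z_1=z_2=\varepsilon$ for small $\varepsilon$. Both domains contain the path $(re^{i\theta},re^{-i\theta})$, $|\theta|<\pi/2$. Thus (26) holds at $z_1=z$, $z_2=z^*$.

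For $k=N$, the integral (26) is a product of two of the bosonic partition functions on $Gl(N)/U(N)$ that appear in [1]. It is proportional to $|\det K_{\nu+i-j}(z)|^2$, and we recover the characteristic function of [12].

For general $k$ we use the unitary integral of Gross and Richards [21],

$$\int_{U(k)}du\,\det(a+ubu^\dagger)^{N-k}\propto\frac{\det\big[(a_i+b_j)^{N-1}\big]}{\mathrm{V}(a)\,\mathrm{V}(b)} ,\tag{27}$$

where $a,b$ are diagonal and $\mathrm V$ is the Vandermonde determinant. Take $z_1,z_2>0$ again, and let $a_i,b_i$ be the eigenvalues of $z_1Q_1,z_2Q_2$. Then (26) is proportional to

$$\Big(\frac{z_1}{z_2}\Big)^{k\nu}\!\int\prod_i\frac{da_i\,db_i}{a_ib_i}\Big(\frac{b_i}{a_i}\Big)^{\nu}e^{-\frac12(a_i+b_i+z_1^2/a_i+z_2^2/b_i)}\;\mathrm V(1/a)\,\mathrm V(1/b)\det\big[(a_i+b_j)^{N-1}\big].$$

Powers of $1/a$ and $1/b$ are generated by derivatives in $z_1^2$ and $z_2^2$. Two applications of Andréief's identity therefore give

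$$Z_{-k}\propto\det\big[\partial_{z_1^2}^{\,i}\partial_{z_2^2}^{\,j}Z_{-1}\big]\propto(z_1z_2)^{-k(k-1)}\det\big[\delta_{z_1}^i\delta_{z_2}^jZ_{-1}\big]_{i,j=0,\dots,k-1}.\tag{28}$$

Here we used that multiplying a function by $f(z_1)g(z_2)$ multiplies its determinant of derivatives by $(fg)^k$. Equation (28) has the form conjectured in [1] for the ergodic bosonic partition functions, with a different $Z_{-1}$.

Expanding (26) at $k=1$ gives $Z_{-1}\propto|z|^{2(N-1)}\tau_1$, with a positive constant. Thus $\tau_1$ is real, the matrices in (22) are Hermitian, and

$$\tau_k\propto|z|^{-2k(N-k)}Z_{-k}\qquad(1\le k\le N).$$

These functions have no zeros because (25) is positive. Theorem 1 now gives (23) for $y\ne0$, and subharmonicity extends it to $y=0$.

### B. Factorization of the Spectral Density

Equation (24) is the Sylvester identity for the determinants (22). The function (21) is a sum of $N$ products, so $\tau_{N+1}=0$. Hence $\log|\tau_N|$ and $\Gamma_N$ are harmonic for $\mathrm{Re}\,z>0$.

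For $0<k<N$, denote the right side of (24) by $H_k$. Equation (23) gives $r\partial_r\log|H_k|=2(\gamma_k-\gamma_{k+1})$. Applying $-\frac12r\partial_r$ to (24), we find

$$\delta_z\delta_{z^*}\Gamma_k=-(\gamma_k-\gamma_{k+1})H_k .$$

Where $\gamma_{k+1}<\mu<\gamma_k$, the potential (20) equals $\Gamma_k-k\mu$. Since $\Delta=4|z|^{-2}\delta_z\delta_{z^*}$ and $\rho_\mu\ge0$, we obtain (3). The line densities come from the jump of the gradient of $(\gamma_k-\mu)_+$. This completes the proof of Theorem 3.

As an illustration take $N=2$ and $\nu=\frac12$. Then $\tau_1\propto|z|^{-3}e^{-2x}(1+2x)$, and

$$\gamma_{1,2}=1+x\pm\frac1{2(1+2x)},\qquad\rho=\frac2{\pi(1+2x)^3}\quad\text{for}\quad\gamma_2<\mu<\gamma_1 .$$

### C. The Limit of Many Channels

Having sent $L\to\infty$, we now let $N\to\infty$ with $\mu$ and $w=Nz$ fixed. Since $N$ plays the role of the spatial volume, this is the analogue of the $\delta$ regime. We take $\nu=0$ and $N=2\ell$.

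Let $\langle\cdot\rangle_\alpha$ denote the average over the hard-edge Bessel process $\{\xi_i\}$ of index $\alpha$. This is the limit of the Laguerre unitary ensemble with $\ell$ points and weight $\xi^\alpha e^{-\xi/4\ell}$ [22]. For $\mathrm{Re}\,w>0$ put

$$F_\pm(u;w)=\frac{\big\langle\prod_i(1+u/\xi_i)(1+4w/\xi_i)^{\pm1/2}\big\rangle_1}{\big\langle\prod_i(1+4w/\xi_i)^{\pm1/2}\big\rangle_0}.\tag{29}$$

The denominators are ergodic partition functions with half a fermionic and half a bosonic flavor. Define coefficients $c_l(w)$, for $l\in\mathbb Z+\frac12$, by

$$\sum_lc_l(w)e^{il\theta}=\cos\tfrac\theta2\;F_-\big(4w\cos^2\tfrac\theta2;w\big)-i\sin\tfrac\theta2\;F_+\big(4w\cos^2\tfrac\theta2;w\big),\tag{30}$$

and set

$$\varphi_1=\sum_lw^{\frac12-l}\,w^{*\,\frac12+l}\,c_l(w)\,c_{-l}(w^*),\qquad\varphi_q=\det\big[\delta_w^i\delta_{w^*}^j\varphi_1\big]_{i,j=0,\dots,q-1},\qquad\varphi_0=1 .\tag{31}$$

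**Theorem 4.** *Let $\beta=2$, $\nu=0$, and let $N\to\infty$ through even values. The functions $\varphi_q$ have no zeros in $\mathrm{Re}\,w>0$. For each $q\ge1$, locally uniformly in this half-plane,*

$$\gamma_{N+1-q}(w/N)\to\hat\gamma_q(w)=\tfrac12\,r\partial_r\log\big|\varphi_q/\varphi_{q-1}\big| ,\qquad r=|w|.\tag{32}$$

*For each fixed $\mu\geq0$, the image of $\rho_\mu$ under $w=Nz$ converges vaguely on $\mathrm{Re}\,w>0$ to*

$$\hat\rho_\mu=\frac1{2\pi}\Delta\sum_{q\ge1}(\mu-\hat\gamma_q)_+ ,\tag{33}$$

*and the sum is locally finite. The limit vanishes where $\mu<\hat\gamma_1$. Where $\hat\gamma_q<\mu<\hat\gamma_{q+1}$, its density is*

$$\hat\rho(w)=\frac{2(\hat\gamma_{q+1}-\hat\gamma_q)}{\pi|w|^2}\,\frac{|\varphi_{q+1}\varphi_{q-1}|}{\varphi_q^2}.\tag{34}$$

#### 1. The other end of the Toda chain

Since $\log|\tau_N|$ is harmonic, the ratios $\tau_{N-q}/\tau_N$ obey (24) in the index $q$, and the ratio at $q=0$ is $1$. By induction and the Sylvester identity,

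$$\frac{\tau_{N-q}}{\tau_N}=\det\Big[\delta_z^i\delta_{z^*}^j\frac{\tau_{N-1}}{\tau_N}\Big]_{i,j=0,\dots,q-1}.\tag{35}$$

We therefore compute the limit of $\tau_{N-1}/\tau_N$.

Let $\mathsf M(z)$ be the $N\times N$ matrix with entries

$$\mathsf M_{im}=(-z^{-1}\partial_z)^i\big[z^mK_m(z)\big]=z^{m-i}K_{m-i}(z),\qquad0\le i,m\le N-1 .$$

By (21) and (28), $Z_{-k}$ is proportional to the leading $k\times k$ minor of $\mathsf M(z)\,\mathsf C\,\mathsf M(z^*)^T$. Here $\mathsf C$ is antidiagonal with entries $\binom{N-1}m$. If $f(z)$ is the last column of $\mathsf M(z)^{-1}$, Cramer's rule gives

$$\frac{\tau_{N-1}}{\tau_N}\propto|z|^{-2(N-1)}\sum_m\binom{N-1}m^{-1}f_m(z)\,f_{N-1-m}(z^*).\tag{36}$$

#### 2. Evaluation of the inverse matrix

Take $z>0$ and put $l=m-\frac{N-1}2$. The functions $e^{ls}$ have Gram matrix $2K_{l+l'}(z)$ in $L^2(\mathbb R,e^{-z\cosh s}ds)$. Hence $f_m=2z^{N-1-m}\chi_l$, where $\chi(s)=\sum_l\chi_le^{ls}$ is the coefficient of $e^{-(N-1)s'/2}$ in the reproducing kernel $K(s,s')$ of their span.

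As in Szegő's mapping [23], we split the span into even and odd functions. These are $\cosh\frac s2$ and $\sinh\frac s2$ times polynomials of degree below $\ell$ in $\lambda=\cosh s$. The resulting weights on $\lambda>1$ are $\big(\frac{\lambda+1}{\lambda-1}\big)^{\pm1/2}e^{-z\lambda}$. Let $\pi_\pm$ be their monic orthogonal polynomials of degree $\ell-1$, with squared norms $h_\pm$. Letting $s'\to-\infty$ in the kernel gives

$$\chi(s)\propto\cosh\tfrac s2\;\frac{\pi_+(\lambda)}{h_+}-\sinh\tfrac s2\;\frac{\pi_-(\lambda)}{h_-}.\tag{37}$$

Heine's formula writes $\pi_\pm/h_\pm$ as an $(\ell-1)$-fold integral divided by an $\ell$-fold integral. Substitute $\lambda_i=1+\xi_i/2w$ in both. The result is

$$\pi_\pm(\lambda)/h_\pm=\text{const}\cdot w^\ell e^{z}\,F_\pm^{(N)}\big(-2w(\lambda-1);w\big),$$

with the same constant for both signs. Here $F^{(N)}_\pm$ is (29) with Laguerre averages of weight $\xi^\alpha e^{-\xi/4\ell}$, having $\ell-1$ points in the numerator and $\ell$ points in the denominator.

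Let $c_l^{(N)}$ be the corresponding coefficients in (30). Setting $s=i(\theta+\pi)$ in (37) shows that $(-1)^m\chi_l\propto w^\ell e^zc_l^{(N)}(w)$. These identities continue analytically to $\mathrm{Re}\,z>0$, and (36) becomes

$$\frac{\tau_{N-1}}{\tau_N}\propto e^{z+z^*}\sum_lb_l\,w^{\frac12-l}w^{*\,\frac12+l}c_l^{(N)}(w)\,c_{-l}^{(N)}(w^*),\qquad b_l=\binom{N-1}{\ell}\Big/\binom{N-1}m .\tag{38}$$

The same splitting applied to the Gram determinant gives

$$\tau_N\propto|w|^{-N^2}\big|e^{-w}D_+^{(N)}(w)D_-^{(N)}(w)\big|^2,\tag{39}$$

where $D_\pm^{(N)}$ are the denominators of $F_\pm^{(N)}$.

Appendix C shows that the numerators and denominators converge locally uniformly for $u\in\mathbb C$ and $\mathrm{Re}\,w>0$. The limiting denominators have no zeros, by (39) and Hurwitz's theorem. Cauchy's estimate in $\theta$ then shows that $c_l^{(N)}$ decays faster than any exponential in $|l|$, uniformly in $N$ and locally uniformly in $w$. Moreover $b_l\to1$, and $b_l\le4^{|l|+1/2}$ by log-concavity of the binomial coefficients.

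Thus the right side of (38) converges to $\varphi_1$ as a holomorphic function of two independent variables $w,w^*$. Its derivatives converge as well. By (35), a constant multiple of $\tau_{N-q}/\tau_N$ converges to $\varphi_q$. Appendix D shows that $\varphi_q$ has no zeros, so (32) follows from (23).

#### 3. The spectral density

It remains to show that only boundedly many exponents lie below $\mu$. For real $z$ and $q=N-k$, equations (23) and (26) give

$$2\Gamma_k=kq+z\Big\langle\sum\cosh s\Big\rangle .$$

The sum runs over the $2k$ eigenvalues $e^s$ of $Q_1$ and $Q_2$, and the average is taken with the weight in (26).

Integrate by parts along the flow $\dot s=\tanh\frac s2$, keeping the eigenvectors fixed. There are three contributions:

- The measure $d^\times Q\propto\prod_{i<j}\sinh^2\frac{s_i-s_j}2\prod_i ds_i$ of each matrix has divergence $\frac12\big[k^2-(\sum_i\tanh\frac{s_i}2)^2\big]\le k^2/2$.
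- The derivative of $q\log\det(Q_1+Q_2)$ is at most $qk$, because $\dot Q_a\le Q_a$.
- The derivative of $z\sum\cosh s$ is $z\sum(\cosh s-1)$.

Therefore $z\langle\sum\cosh s\rangle\le2kz+k^2+kq$, that is,

$$\Gamma_{N-q}(z)\le Nz+\tfrac12(N^2-q^2)\qquad(z>0).\tag{40}$$

By (39), $\Gamma_N(w/N)-N^2/2$ converges. Hence (40) shows that the averages $q^{-1}(\hat\gamma_1+\dots+\hat\gamma_q)$ tend to infinity on the positive axis as $q\to\infty$.

These averages are continuous and increase with $q$. They are also superharmonic, being limits of $(\Gamma_N-\Gamma_{N-q})/q$. An increasing limit of superharmonic functions that is infinite on an interval is infinite everywhere. So $\hat\gamma_q\to\infty$ throughout the half-plane, and the divergence is locally uniform by Dini's theorem.

Finally, write (20) as $U=\Gamma_N-N\mu+\sum_q(\mu-\gamma_{N+1-q})_+$. The first two terms are harmonic, and on a compact set the sum has boundedly many nonzero terms. Equation (32) now gives (33), and (34) is the limit of (3). This proves Theorem 4.

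## IV. CONCLUSIONS AND OUTLOOK

We have found the limiting eigenvalue distribution of the white-noise chiral wire at nonzero chemical potential, for any number of channels and all three Dyson indices. The solution rests on the identity (15), which makes the weight of a bosonic partition function stationary under the transfer matrix. In the unitary class the flavor index of the Toda chain counts Lyapunov exponents. The factorization found in [1] therefore persists outside the ergodic domain, and there it follows from the Toda lattice equation at integer flavor number.

Several questions remain open. For $\beta=1,4$ we have not found an integrable equation for the integrals (10), and we have not taken $N\to\infty$. Theorem 4 is proved only for $\nu=0$, even $N$, and away from the imaginary axis. We have not studied the crossover at finite $L$ between (34) and the ergodic result (2). Nor have we proved universality with respect to the disorder, or any statement about four-dimensional gauge theory. A derivation of (31) from the chiral Lagrangian would be a natural first step in that direction.

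## APPENDIX A: NOTATION

In Section II and Appendix B, $\mathrm{Tr}$ is the real part of the trace, and the determinant of a positive $n\times n$ matrix over $\mathbb F$ is the product of its $n$ eigenvalues. In Section III, $\mathrm{Tr}$ is the ordinary complex trace, and $d^\times Q=dQ/(\det Q)^k$ is the invariant measure on positive $k\times k$ matrices.

The sign $\propto$ hides a nonzero factor that does not depend on the variables of the formula. The radial derivative is $r\partial_r=\delta_z+\delta_{z^*}$. The parameter $\nu$ enters the formulas in the place of the topological charge of [1], but here it can be any real number.

## APPENDIX B: CONVERGENCE OF $Z_{-k}$

Fix $z$ with $x>0$ and $y\ne0$. Put $\zeta_1=P^{1/2}\zeta R^{-1/2}$ and $\zeta_2=R^{1/2}\zeta P^{-1/2}$. The constraint (9) reads

$$(\Psi_1P^{-1/2})^\dagger(\Psi_2R^{-1/2})=\zeta_1+\zeta_2^\dagger .$$

The Hilbert–Schmidt norm of the left side is at most $\Phi/2$. Since $\mathrm{Tr}\,\zeta_1\zeta_2=\mathrm{Tr}\,\zeta^2$, we get $\|\zeta_i\|^2\le K\equiv\Phi^2/4+2n|z|^2$. It follows that

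$$\zeta^\dagger P\zeta\le KR,\qquad\zeta^\dagger R\zeta\le KP,\qquad\zeta^{\dagger2}P\zeta^2\le K^2P .$$

Because $xy\ne0$, the matrix $J$ is a real linear combination of $1$ and $\zeta^2$. Hence $P^c\le\text{const}\cdot(1+K^2)P$.

On the slice $P^c=1$ we also have $\mathrm{Tr}\,P=n$. Thus $P^{\pm1}$, $R^{\pm1}$, $\Psi_1$ and $\Psi_2$ are all bounded there by a constant times a power of $1+\Phi$. In particular, each set $\{\Phi\le h\}$ in the slice is compact and lies in a ball of radius polynomial in $h$.

The slice is a smooth semialgebraic manifold; it is smooth because $G$ acts transitively on the values of $P^c$. The Jacobian produced by the $\delta$ functions is a continuous semialgebraic function on it.

We use two standard facts [24]. A semialgebraic function of one variable grows at most polynomially, and so does the volume of a semialgebraic set inside a large ball. Applied to the maximum of the Jacobian and to the slice, they show that the integral (10) over $\{\Phi\le h\}$, without its exponential factor, grows at most polynomially in $h$. It therefore converges with the factor $e^{-s\Phi/2}$ for every $s>0$.

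## APPENDIX C: THE HARD-EDGE LIMIT

The two Laguerre ensembles in $F_\pm^{(N)}$ are determinantal and converge to the Bessel processes with $\alpha=0,1$ [22]. We need two bounds that are uniform in $N$.

First, their one-point densities $\varrho$ satisfy $\varrho(\xi)\le\text{const}\cdot\xi^\alpha$. This follows from the inequality $|L_j^\alpha(t)|e^{-t/2}\le L_j^\alpha(0)$ for Laguerre polynomials.

Second, the mean number of points below $s\geq1$ is $O(\sqrt s)$. For $\alpha=1$ this follows from Jensen's inequality and Heine's formula,

$$\Big\langle\prod_i(1+s/\xi_i)\Big\rangle=L^0_{\ell-1}(-s/4\ell)\le I_0(\sqrt s).$$

For $\alpha=0$ it follows because the two ensembles interlace, as the spectra of a Wishart matrix and of its corner.

The second bound shows that the mean of $\sum_{\xi_i>s}\xi_i^{-1}$ is $O(s^{-1/2})$. The products in (29) therefore converge in law.

For $(u,w)$ in a compact set, these products are bounded by $\prod_i(1+s/\xi_i)^{\alpha+1/2}$ for some $s$. Hadamard's inequality gives $\langle\prod_i(1+g(\xi_i))\rangle\le\exp\int g\varrho$ for $g\ge0$. With the two bounds, this shows that $\langle\prod_i(1+s/\xi_i)^{a}\rangle$ is bounded in $N$ for each $0<a<\alpha+1$.

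The products are thus uniformly integrable, and their averages converge. The averages are holomorphic and locally bounded, so the convergence is locally uniform.

## APPENDIX D: THE FUNCTIONS $\varphi_q$ HAVE NO ZEROS

Put $u_l(w)=w^{1/2-l}c_l(w)$, so that $\varphi_1=\sum_lu_l(w)u_{-l}(w^*)$. By the Cauchy–Binet formula, $\varphi_q$ is a sum over $l_1<\dots<l_q$ of products of the Wronskians of $u_{l_1},\dots,u_{l_q}$ and of $u_{-l_1},\dots,u_{-l_q}$. We show that for $w>0$ no cancellation occurs and that the terms do not vanish identically.

*Signs.* For $z>0$,

$$\mathsf M_{im}=\frac12\int_0^\infty a^{m-i}e^{-(a+z^2/a)/2}\,\frac{da}a .$$

By Andréief's identity, the sign of a minor of $\mathsf M$ depends only on its size.

Let $\mathcal D=-z^{-1}\partial_z$. Differentiating $(\mathsf Mf)_i=\delta_{i,N-1}$ shows that $(\mathsf M\mathcal D^jf)_i$ vanishes for $i+j<N-1$ and equals $(-1)^j$ for $i+j=N-1$. The $q\times q$ Wronskians of the $f_m$ are therefore, up to a common sign, the minors of the last $q$ columns of $\mathsf M^{-1}$.

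By Jacobi's formula for complementary minors, the Wronskians of the functions $(-1)^mf_m$, taken in increasing order, all have the same sign. Up to a common nonvanishing factor, these functions converge to the $u_l$. Hence the terms of $\varphi_q$ all have the same sign, or vanish. The case $q=1$, together with (30) at $\theta=0$, also gives $c_l\ge0$.

*Linear independence.* Let $w>0$. The ratio $\xi^{1/2}/(1+4w/\xi)^{\pm1/2}$ increases with $\xi$. By Markov's monotonicity theorem [23, Theorem 6.12.2], the zeros of $\pi_\pm$ in the variable $\xi$ lie below the corresponding zeros of $L^{1/2}_{\ell-1}(\xi/4\ell)$. The latter tend to $\pi^2j^2$. Thus, for $0<u<u'$,

$$\frac{F_\pm(u;w)}{F_\pm(u';w)}\le\prod_{j\ge1}\frac{u+\pi^2j^2}{u'+\pi^2j^2}=\frac{\sqrt{u'}\,\sinh\sqrt u}{\sqrt u\,\sinh\sqrt{u'}} .$$

As $w\to\infty$, the positive weights $\cos\frac\theta2\,F_-$ and $\sin^2\frac\theta2\,F_+$, with the arguments in (30), therefore concentrate at $\theta=0$. Write $c_l=E_l-O_l$, with

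$$E_l=\int_{-\pi}^\pi\frac{d\theta}{2\pi}\cos\tfrac\theta2\,\cos l\theta\;F_-,\qquad O_l=\int_{-\pi}^\pi\frac{d\theta}{2\pi}\sin\tfrac\theta2\,\sin l\theta\;F_+ .$$

The concentration gives $E_l/E_{1/2}\to1$ and $O_l/O_{1/2}\to2l$. Since $c_{\pm l}\ge0$, we have $|O_l|\le E_l$ for every $l$. This forces $O_{1/2}/E_{1/2}\to0$.

Consequently $u_l(w)\sim w^{1/2-l}E_{1/2}(w)$ as $w\to\infty$. Any finitely many $u_l$ are therefore linearly independent. They are analytic, so their Wronskian does not vanish identically. Hence $\varphi_q$ is not identically zero on the positive axis.

*The whole half-plane.* We have $r\partial_r\log|\tau_{N-q}/\tau_N|=2(\Gamma_N-\Gamma_{N-q})>0$. Thus $|\varphi_q|$ is nondecreasing on the positive axis. Since $\varphi_q$ is analytic there and not identically zero, it has no zero on that axis.

Finally, $z^2+z^{*2}\le2|z|^2$ in (25) gives $|\tau_k(z)|\ge|\tau_k(|z|)|$. By (39), the ratio $|\tau_N(|z|)/\tau_N(z)|$ at $z=w/N$ has a positive limit. It follows that $\varphi_q\ne0$ throughout $\mathrm{Re}\,w>0$.
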